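\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,sectsty}
\usepackage[round]{natbib}
\usepackage{hyperref}
\allsectionsfont{\sffamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\paraheader}[1]{\smallskip\noindent{\sffamily\bfseries #1}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PR}{\mathsf{P}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}[1]{\mathbb{I}\{#1\}}
\newcommand{\fm}{f_{\max}}
\newcommand{\ARB}{\mathsf{ARB}}
\newcommand{\AEX}{\mathsf{AE}}
\newcommand{\LVR}{\mathsf{LVR}}
\newcommand{\Call}{\mathsf{Call}}
\newcommand{\Put}{\mathsf{Put}}
\newcommand{\Ldf}{L_{\mathsf{df}}}
\newcommand{\Sdf}{S_{\mathsf{df}}}
\newcommand{\tot}[1]{\langle #1\rangle}
\DeclareMathOperator*{\argmax}{argmax}

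\title{\sffamily\bfseries Auction-Managed AMMs versus Dynamic Fees:\\
Liquidity Dominance under Martingale Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adams, Moallemi, Reynolds, and Robinson showed that an auction-managed automated market maker
(am-AMM) attracts more liquidity than any fixed-fee constant product pool, assuming that it leaks
less to arbitrageurs. We extend the comparison to all dynamic fees that are set one block ahead
from the manager's menu, and to arbitrary curves, including concentrated liquidity. We derive the
leakage comparison instead of assuming it. In our model the price is a martingale, bidders are
competitive and risk neutral, and noise trades neither move the pool price nor respond to
mispricing. The am-AMM attains the largest aggregate liquidity at which any choice of pool prices
and fees breaks even. Under a nondegeneracy condition, it exceeds all dynamic-fee pools by a common
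factor greater than one. For a constant product pool with geometric Brownian prices, isoelastic
demand, and a nondegenerate interior revenue-maximizing fee, we find its advantage over the best
dynamic fee as the block time $\Delta t$ vanishes, with the exact constant. The advantage has order
$\sqrt{\Delta t}$ for Poisson blocks and $\sqrt{\Delta t/\log(1/\Delta t)}$ for evenly spaced
blocks.
\end{abstract}

\section{Introduction}

An automated market maker (AMM) attracts liquidity providers (LPs) to the extent that fees from
noise traders cover losses to arbitrageurs. One way to improve this balance is to let the fee
respond to market conditions. Another is to sell control of the pool. In the auction-managed AMM
(am-AMM) of \citet{amamm}, the winner of an auction pays rent to the LPs, sets the fee, and keeps
the fee revenue.

The main theorem of \citet{amamm} says that the am-AMM has more liquidity in equilibrium than any
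pool with a \emph{fixed} fee. It does not say whether a good dynamic fee would do as well, which
would make the auction unnecessary. It covers constant product pools and leaves concentrated
liquidity open. It also takes as a hypothesis that the managed pool leaks less to outside
arbitrageurs, which is verified for geometric Brownian prices and Poisson blocks.

In this paper, we address all three points. The price is a martingale, so it may have jumps and
stochastic volatility. The pool may combine finitely many position types, each with an arbitrary
curve. The competing pool may choose its fee from the manager's menu using any information
available at the previous block, including the true price. Our results are as follows.
\begin{itemize}
\item When noise demand is sublinear in liquidity, the am-AMM has an equilibrium, and no choice of
  pool prices and fees breaks even with more aggregate liquidity. Here position types are weighted
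  by their cost of supply. Suppose also that returns have uniformly full support, the horizon is
  open-ended, and noise volume is locally bounded. Then the am-AMM has at least $1+\varepsilon$
  times the aggregate liquidity of every dynamic-fee pool, for one $\varepsilon>0$ that does not
  depend on the fee rule (Theorem~\ref{th:main}).
\item If, in addition, demand is separable across price ranges and each range is leased on its own,
  the comparison holds range by range (Corollary~\ref{cor:range}).
\item In a constant product model with geometric Brownian prices and isoelastic demand, we compute
  the advantage over the best dynamic fee to leading order as blocks become fast. For Poisson
  blocks we also give an explicit bound at every block time (Theorem~\ref{th:gap}).
\end{itemize}

The argument views the pool as a collection of limit orders. Each order gives arbitrageurs a call or
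a put, depending on the side of the pool price on which it lies. We show that a single pool price,
which we call the \emph{collar price}, makes every order give away the cheaper of its two options.
The manager can move the pool to that price at no expected cost. A pool that controls only its fee
must wait for arbitrageurs, who leave it at the edge of the no-trade band. It can move its quote
away from the market by raising the fee, but the fee cap prevents it from doing so indefinitely.

We keep the economic assumptions of \citet{amamm}: bidders are competitive and risk neutral, and
noise traders only generate fees. Fees that depend on information arriving in the current block are
outside our comparison.

\paraheader{Related literature.}
The mechanism, the two-stage game, and the zero profit comparison are due to \citet{amamm}, who
build on \citet{mcamm}. We know of no later strengthening of their theorem. Our accounting uses the
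loss-versus-rebalancing (LVR) of \citet{lvr}. Arbitrage profits under a fixed fee were computed by
\citet{fees} for Poisson blocks and by \citet{nt} for constant block times. Both have order
$\sqrt{\Delta t}$. \citet{hrs} study equilibrium in unmanaged concentrated liquidity pools.

Directional fees were proposed by \citet{nezlobin} and studied by \citet{af}. \citet{bhs},
\citet{cbmn}, and \citet{ghasemlu} optimize fees in various models of order flow. Our question is
how much liquidity the whole class of fee rules can support, relative to an auction.

The view of quotes as free options goes back to \citet{cg}, and the description of curves as
collections of limit orders appears in \citet{lob}. \citet{prop} compare fixed-fee curves with
proprietary AMMs whose quotes are centered at fair value. They use local time and an option-strip
formula for LVR, which they credit to Risk, Tung, and Wang. They also derive the fixed-fee loss from
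a quadratic variation identity, of which our volume identity in Appendix~\ref{app:gap} is a
counterpart for arbitrary fee rules. To our knowledge, the optimality of the collar price and the
bounds over all fee rules are new.

\section{Auction Design}\label{sec:design}

We use the design of \citet{amamm}, with one addition for concentrated liquidity. As they do, we
analyze the two-stage game that the auction is meant to implement: rent is bid first, and LPs then
choose how much to supply.

\paraheader{Position types.}
The pool offers $m$ position types. A constant product pool has one. In a concentrated liquidity
pool \citep{v3}, the types are the elementary price ranges, and a wider position is a bundle of
them.

\paraheader{Bidding rules.}
A bid is a vector $R=(R_1,\dots,R_m)\geq0$. The rent $R_i$ is shared pro rata by the LPs of type
$i$, whether or not that type is in range. The bid with the largest total $\sum_iR_i$ wins. The
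contract therefore needs no oracle to divide the rent. We measure each $R_i$ as an expected total
over the LPs' horizon. For $m=1$ this is the original auction.

\paraheader{Pool manager rights.}
The manager receives all swap fees and hence trades without cost. At the end of each block it may
trade, and it posts the fees $f=(f^+,f^-)$ for purchases and sales in the next block. Fees come from
a compact \emph{menu} $F\subseteq[0,\fm]^2$ that contains $(\fm,\fm)$, where $\fm>0$. The original
design has the symmetric menu $f^+=f^-$. The manager has no priority in the next block, so outside
arbitrageurs trade first. When the LPs exit, the manager may first return the pool to the market
price, as a withdrawal delay would ensure.

\section{Theory}\label{sec:theory}

Blocks are indexed by $n=0,1,\dots$, and $\mathcal F_n$ is the information available at block $n$,
with $\mathcal F_0$ trivial. We write $\E_n$ for conditional expectation. The market price $P_n>0$
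is a martingale. LPs stay until a stopping time $1\leq N\leq\infty$, and we assume that $P_n\to0$
almost surely on $\{N=\infty\}$. This allows any almost surely finite horizon, and also an infinite
horizon under geometric Brownian motion. Expected totals over the horizon are limits of expected
totals up to $N\wedge j$ as $j\to\infty$.

A unit of type $i$ is a nonzero measure $\mu_i$ on $(0,\infty)$ such that
\[
  V_i(P)\triangleq\int\min(P,p)\,\mu_i(dp)<\infty .
\]
When the pool price is $q$, an order at $p>q$ holds one unit of the risky asset, and an order at
$p\leq q$ holds $p$ units of the num\'eraire. The constant product curve is
$\mu_1(dp)=\frac12p^{-3/2}dp$, and a range is its restriction to an interval. A \emph{liquidity
profile} is a vector $L\in\mathcal L\triangleq\R_+^m\setminus\{0\}$. Given $L$, put
$\mu=\sum_iL_i\mu_i$ and $V=\sum_iL_iV_i$. The reserves are worth
\[
  W(P,q)\triangleq P\,\mu((q,\infty))+\int_{(0,q]}p\,\mu(dp)\ \geq\ W(P,P)=V(P).
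\]
LPs deposit at the pool price $q_{-1}=P_0$. They bear a capital charge $c_i\in(0,\infty)$ per unit
of type $i$ over the horizon.

A \emph{policy} $(q,f)$ specifies the pool price $q_{n-1}$ and the fee $f_n\in F$ with which the
pool enters each block $n\geq1$. Both are $\mathcal F_{n-1}$-measurable, and
$|\log(P_n/q_n)|\leq\fm$ for all $n\geq0$.

\paraheader{Noise traders.}
Let $H_n^\pm(f,L)\geq0$ be the expected noise volume on each side in block $n$, given
$\mathcal F_{n-1}$. The expected fee revenue is
\[
  \Phi_n(f,L)\triangleq f^+H_n^+(f,L)+f^-H_n^-(f,L).
\]
Fees are logarithmic, and the conversion to proportional fees is absorbed in $H_n^\pm$. Noise trades
do not move the pool price.

\begin{assumption}[Noise trader demand]\label{as:demand}
The functions $H_n^\pm$ are continuous on $F\times\mathcal L$, and
$\E\sum_{n=1}^N\max_{F\times K}\Phi_n<\infty$ for every compact $K\subset\mathcal L$. Moreover:
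\begin{enumerate}
\item For all $f$ and $L$, the function $t\mapsto H_n^\pm(f,tL)/t$ is nonincreasing, is strictly
  decreasing while it is positive, and tends to $0$ as $t\to\infty$.
\item For some $f$ and $L$, $\E\sum_{n=1}^N\Phi_n(f,tL)/t\to\infty$ as $t\downarrow0$.
\end{enumerate}
\end{assumption}

This is the satiation condition of \citet{amamm}, imposed along rays. Demand may be random, and the
types may be substitutes or complements.

\paraheader{Arbitrageur profits.}
An order at $p$ sells for $pe^{f^+}$ and buys for $pe^{-f^-}$. Write
$\Call_n(x)\triangleq\E_{n-1}(P_n-x)^+$ and $\Put_n(x)\triangleq\E_{n-1}(x-P_n)^+$. Arbitrageurs
take every profitable order, so their expected profit in block $n$ is
\begin{equation}\label{eq:arb}
  \ARB_n(q,f,L)\triangleq\int_{p>q}\Call_n(pe^{f^+})\,\mu(dp)
  +\int_{p\leq q}\Put_n(pe^{-f^-})\,\mu(dp).
\end{equation}
The \emph{surplus} of a policy is the joint expected profit of the LPs and of whoever operates the
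pool:
\begin{equation}\label{eq:surplus}
  S(L;q,f)\triangleq\E\sum_{n=1}^N\bigl[\Phi_n(f_n,L)-\ARB_n(q_{n-1},f_n,L)\bigr]-c\cdot L .
\end{equation}
Before fees, the LPs lose $W(P_n,q_{n-1})-W(P_n,q_n)$ on the trades in block $n\geq0$. The next
lemma is the LVR identity of \citet{lvr}, adapted to pools that do not track the market price.

\begin{lemma}[Trading losses]\label{lem:lvr}
Let $\LVR_i\triangleq V_i(P_0)-\E[V_i(P_N);N<\infty]$. Under any policy, the expected total trading
loss per unit of type $i$ is at most $\LVR_i$. Equality holds if $q_N=P_N$ on $\{N<\infty\}$.
\end{lemma}

A unit of type $i$ thus costs $w_i\triangleq\LVR_i+c_i>0$ to supply. We define \emph{aggregate
liquidity} by $|L|\triangleq\sum_iw_iL_i$. The weights do not depend on the mechanism. For $m=1$,
comparing $|L|$ is the same as comparing $L$.

The following assumption is needed only for strict comparisons.

\begin{assumption}[Nondegeneracy]\label{as:nondeg}
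\leavevmode
\begin{enumerate}
\item There is a measure $\nu$ on $\R$, positive on every open interval, such that for all $n\geq1$
  and Borel sets $B$,
  \[
    \PR\bigl(\log(P_n/P_{n-1})\in B,\ N>n\mid\mathcal F_{n-1}\bigr)\geq\nu(B)
    \quad\text{on }\{N\geq n\}.
  \]
\item For every $L$ and compact $K\subset(0,\infty)$, there is a constant $\bar H$ such that
  $H_n^\pm(f,L)\leq\bar H$ for all $n$ and $f$ whenever $P_{n-1}\in K$.
\end{enumerate}
\end{assumption}

\begin{example}
Part 1 holds if returns are conditionally lognormal with a predictable variance that stays in a
compact subset of $(0,\infty)$, and $N$ is infinite or an independent geometric time. It continues
to hold if returns are multiplied by independent, identically distributed jump factors of mean one.
\end{example}

\subsection{Dynamic-Fee AMM Model}

A \emph{fee rule} is any sequence of $\mathcal F_{n-1}$-measurable fees $f_n\in F$. It may use the
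history of trades, volatility and demand forecasts, randomization, and the exact price $P_{n-1}$. In
a \emph{dynamic-fee AMM} (df-AMM), fees go to the LPs and only arbitrageurs move the price. Thus
$q_0=P_0$, and
\begin{equation}\label{eq:df}
  q_n\text{ is the point of }[P_ne^{-f_n^+},\,P_ne^{f_n^-}]\text{ nearest to }q_{n-1}.
\end{equation}
The LPs' aggregate profit is then \eqref{eq:surplus}. A profile is a \emph{competitive equilibrium}
if the LPs of each type earn zero. It is \emph{viable} if their aggregate profit is nonnegative
under some fee rule, which may be tailored to the profile. Every equilibrium is viable, however the
fees are divided among types.

\begin{lemma}[df-AMM equilibrium]\label{lem:df}
Under Assumption~\ref{as:demand}, viable profiles exist. If $m=1$, each fee rule under which some
$L$ is viable has a unique competitive equilibrium, namely the largest $L$ viable under that rule.
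\end{lemma}

\subsection{Auction-Managed AMM Model}

\paraheader{Arbitrageur excess.}
The profit that outside arbitrageurs take from a managed pool is called the arbitrageur excess. In
the structural model of \citet{amamm}, the manager resets the pool to $q_n=P_n$. For general prices
and curves, this can leak more than leaving the pool alone.

\begin{example}\label{ex:crash}
Take one order at $p=100$, a fixed fee with $e^{f^\pm}=1.1$, and $N=2$. Let $P_0=99$ and
$P_1=P_0\pm2$ with equal probability. Let $P_2=P_1+5$ with probability $0.9$, and $P_2=P_1-45$
otherwise. The price never reaches $110$, so the unmanaged pool never trades and leaks nothing. A
manager who resets the pool converts the order to cash when $P_1=101$. If the price then falls to
$56$, an arbitrageur gains $100/1.1-56>34$.
\end{example}

The best pool price is the one at which the call at the ask and the put at the bid have the same
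value, as in a zero-cost collar.

\begin{lemma}[Collar price]\label{lem:collar}
For each $n$ and $f$, the equation $\Call_n(qe^{f^+})=\Put_n(qe^{-f^-})$ has a solution in
$[P_{n-1}e^{-f^+},P_{n-1}e^{f^-}]$. Let $q_n^\circ(f)$ be the smallest solution in this interval.
Then, for every profile $L$ and every pool price $q$,
\[
  \ARB_n(q,f,L)\ \geq\ \AEX_n(f,L)\triangleq
  \int\min\bigl\{\Call_n(pe^{f^+}),\Put_n(pe^{-f^-})\bigr\}\,\mu(dp),
\]
with equality at $q=q_n^\circ(f)$.
\end{lemma}

The collar price does not depend on the curve or on $L$. It lies in the no-trade band of the fee
posted with it, so at that fee it leaves no arbitrage in the block in which it is set.

\paraheader{Equilibrium.}
Whatever part of the LPs' trading loss is not kept by outside arbitrageurs goes to the manager,
either as fees or as gains on its own trades. By Lemma~\ref{lem:lvr}, the manager does best to close
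the pool at $q_N=P_N$, and its earlier choices then do not affect the LPs' expected loss. With
$S^*(L)\triangleq\sup_{(q,f)}S(L;q,f)$, the profits are
\[
  \Pi^{\mathsf{MGR}}(R,L)=S^*(L)+|L|-\sum_iR_i,\qquad
  \Pi_i^{\mathsf{LP}}(R,L)=R_i-w_iL_i .
\]
Under free entry, a bid $R$ attracts the profile $L_i=R_i/w_i$. We call $(R^*,L^*)$, with
$L^*\in\mathcal L$, a \emph{competitive equilibrium} if all these profits are zero and every bid
with a larger total would lose money at the profile it attracts.

\begin{theorem}[am-AMM equilibrium]\label{th:main}
In the martingale model above, suppose that Assumption~\ref{as:demand} holds.
\begin{enumerate}[label=(\roman*)]
\item A competitive equilibrium $(R^*,L^*)$ exists, and all equilibria have the same aggregate
  liquidity. If $m=1$, the equilibrium is unique and is the only solution of the zero profit
  conditions. An optimal policy for the manager is
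  \begin{equation}\label{eq:policy}
    f_n^*\in\argmax_{f\in F}\ \bigl\{\Phi_n(f,L^*)-\AEX_n(f,L^*)\bigr\},\qquad
    q_{n-1}=q_n^\circ(f_n^*),\qquad 1\leq n\leq N.
  \end{equation}
\item If any policy has nonnegative surplus at $L$, then $|L|\leq|L^*|$.
\item If Assumption~\ref{as:nondeg} also holds, there is $\varepsilon>0$ such that
  \[
    |L^*|\geq(1+\varepsilon)\,|L|
  \]
  for every viable profile $L$. In particular, this holds for every equilibrium of every df-AMM
  with fees in $F$.
\end{enumerate}
\end{theorem}

Part (ii) covers designs that can move the pool price, such as pools repriced by a keeper or an
oracle. Suppose such a design uses the same curves and menu, commits to its quotes one block ahead,
and leaves the resulting arbitrage to outsiders. Then, without a subsidy, it can at best tie with
the am-AMM. Part (iii) says that fee rules alone cannot approach a tie.

With several types, a single manager may use profits from one range to subsidize another, so
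Theorem~\ref{th:main} compares aggregates. Separate leases give a finer comparison.

\begin{corollary}[Range-by-range comparison]\label{cor:range}
Suppose that $H_n^\pm(f,L)=\sum_iH_{n,i}^\pm(f,L_i)$, that a df-AMM pays each type the fees on its
own volume, and that each type alone satisfies Assumptions~\ref{as:demand} and~\ref{as:nondeg}.
Lease each type as a separate am-AMM, and let $L_i^*$ be its equilibrium liquidity. Then there is
$\varepsilon>0$ such that $L_i^*\geq(1+\varepsilon)L_i$ for every type $i$ and every equilibrium $L$
of every df-AMM with fees in $F$.
\end{corollary}

\section{A Structural Model for the Liquidity Gap}\label{sec:structural}

We now compute the gap in Theorem~\ref{th:main}(iii) for a constant product pool, so that $m=1$ and
$V(P)=2L\sqrt P$. The horizon is $N=\infty$.

\paraheader{Fee structure.}
The am-AMM and the df-AMM may each use any menu that contains all the symmetric fees in $[0,\fm]$.
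The menus need not agree. In particular, the original symmetric am-AMM may face a competitor with
directional fees. Revenue and capital charges are
\[
  \Phi_n(f,L)=\Delta t\,V(P_{n-1})\,L^{\alpha-1}\,\frac{h(f^+)+h(f^-)}2,\qquad
  cL=r\,\Delta t\sum_{n\geq1}\E V(P_{n-1}),
\]
where $0<\alpha<1$ and $r>0$. Here $h(f)=fh_0(f)$, with $h_0$ positive and twice continuously
differentiable. We assume that $h$ has a unique maximizer $f_0$ on $[0,\fm]$, that $0<f_0<\fm$, and
that $h''(f_0)<0$. The exponential demand in Example~1 of \citet{amamm} has this form when its
revenue-maximizing fee is below the cap.

\paraheader{Asset price and block time dynamics.}
The price is $P_0\exp(\sigma B_t-\sigma^2t/2)$, sampled at block times, where $B$ is a Brownian
motion and $\sigma>0$. The intervals between blocks either all equal $\Delta t$, or are independent
exponentials of mean $\Delta t$, independent of $B$. The return $X_n\triangleq\log(P_n/P_{n-1})$ is
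independent of $\mathcal F_{n-1}$. Put
\[
  s\triangleq\sigma\sqrt{\Delta t},\qquad \beta\triangleq\E e^{X_1/2},\qquad
  \Lambda\triangleq\frac{1-\beta}{\Delta t},\qquad b^2\triangleq\frac{s^2/2}{1+s^2/8}.
\]
Let $\Q$ have density $\beta^{-n}\sqrt{P_n/P_0}$ on $\mathcal F_n$. Under $\Q$, the return $X_n$ is
still independent of $\mathcal F_{n-1}$, and its law is symmetric. For constant block times,
$\beta=e^{-s^2/8}$ and $X_n\sim N(0,s^2)$. For Poisson blocks, $\beta=1-b^2/4$ and
$\E^\Q e^{\theta X_n}=(1-b^2\theta^2)^{-1}$, so $X_n$ has the Laplace density $e^{-|x|/b}/(2b)$. In
both cases $\Lambda\to\sigma^2/8$ as $\Delta t\to0$. For an adapted sequence $Y_n$, define
\[
  \tot{Y}\triangleq\sum_{n\geq1}\E\bigl[\sqrt{P_n/P_0}\;Y_n\bigr]=\sum_{n\geq1}\beta^n\E^\Q Y_n .
\]
Measuring in units of pool value thus recovers the driftless log price of \citet{amamm}, with
discounted sums in place of stationary averages.

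\paraheader{Arbitrageur profits.}
Let $z_n\triangleq\log(P_n/q_n)$. The mispricing before arbitrage is $y_n\triangleq z_{n-1}+X_n$,
and it overshoots the two quotes by $\xi_n^\pm\triangleq(\pm y_n-f_n^\pm)^+$. Integrating over the
orders that trade shows that the realized arbitrage profit is $V(P_n)A_n$, where
\[
  A_n\triangleq e^{f_n^+/2}\kappa(\xi_n^+)+e^{-f_n^-/2}\kappa(\xi_n^-),\qquad
  \kappa(x)\triangleq\cosh(x/2)-1 .
\]
Let $\bar L\triangleq(h(f_0)/r)^{1/(1-\alpha)}$, the liquidity of a pool that charges $f_0$ and
leaks nothing. Since $\tot1=\beta/(1-\beta)$, substitution in \eqref{eq:surplus} shows that a policy
has nonnegative surplus at $L$ if and only if
\begin{equation}\label{eq:viable}
  \Bigl(\frac{\bar L}{L}\Bigr)^{1-\alpha}\geq1+\frac\Lambda r\Bigl(\tot A
  +\frac{\Delta t\,L^{\alpha-1}}{2\beta}\sum_\pm\tot{h(f_0)-h(f^\pm)}\Bigr).
\end{equation}
Let $\Ldf$ be the supremum of the viable liquidity levels. By Lemma~\ref{lem:df}, this is the
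supremum of equilibrium liquidity over all df-AMMs.

\begin{theorem}[Liquidity gap]\label{th:gap}
In the model of this section, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For Poisson blocks and every $\Delta t>0$,
  \[
    \Bigl(\frac{L^*}{\Ldf}\Bigr)^{1-\alpha}\geq
    \frac{r+\Lambda/\Gamma}{r+\Lambda\cosh(f_0/2)\,e^{-f_0/b}},\qquad
    \Gamma\triangleq\frac{e^{\fm}+1}2+\frac{e^{\fm}-1}b .
  \]
\item As $\Delta t\to0$ with the other parameters fixed,
  \[
    \frac{L^*}{\Ldf}-1\sim\frac{\sigma^2\coth(f_0/2)}{16\,r\,(1-\alpha)}\,\rho,\qquad
    \rho\triangleq
    \begin{cases}
      \sigma\sqrt{\Delta t/2} & \text{for Poisson blocks},\\[4pt]
      \sigma\sqrt{\dfrac{3\,\Delta t}{2\log(1/\Delta t)}} & \text{for constant block times}.
    \end{cases}
  \]
\end{enumerate}
\end{theorem}

\begin{example}
Take Poisson blocks of mean $12$ seconds, daily volatility $5\%$, $f_0=0.3\%$, $\fm=1\%$, $r=5\%$
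per year, and $\alpha=1/2$. Then $b\approx4.17\times10^{-4}$, $\Gamma\approx25.1$, and
$\Lambda\approx0.114$ per year. By part (i), the am-AMM has at least $18\%$ more liquidity than any
df-AMM.
\end{example}

\paraheader{Discussion.}
A df-AMM must trade a certain volume with arbitrageurs to keep up with the market. Its loss on each
unit of that volume is proportional to the typical overshoot, and $\rho$ is the smallest overshoot
it can achieve without giving up too much noise revenue. With Poisson blocks the overshoot is
memoryless, so moving the quote does not shrink it. The proof shows that the fixed fee $f_0$ is then
optimal to leading order among all fee rules. This agrees with \citet{ghasemlu}, who finds static
fees optimal under constant volatility in a model where the loss rate depends only on the current
fee and volatility.

With constant block times, a quote $k$ standard deviations away is overshot by about $s/k$. The rule
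\begin{equation}\label{eq:rule}
  f_n^+=f_n^-=\min\bigl\{\fm,\ \max\{f_0,\ |z_{n-1}|+ks\}\bigr\}
\end{equation}
exploits this. Roughly, it lets the mispricing exceed $f_0$ by $\eta\approx se^{k^2/2}$, at a
revenue cost of order $\eta^3$. Setting $\eta^3\approx s$ gives $k^2\approx\frac43\log(1/s)$.
Appendix~\ref{app:gap} makes this rigorous and proves that no fee rule does better.

\section{Discussion}

\paraheader{Advantages.}
The manager holds two rights: it sets the fee, and it moves the pool price. A fee rule with the same
information can imitate the first. Theorem~\ref{th:main} shows that the second has a value that no
such rule recovers. The manager can exercise both optimally with one-block forecasts, and the collar
price does not depend on how liquidity is spread across ranges.

\paraheader{Drawbacks.}
Our model ignores gas costs and sandwich attacks, and it holds liquidity fixed over the horizon. If
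noise traders respond to mispricing and move the pool price, a fee rule could steer them to
rebalance the pool, and our bounds would not apply. They also do not apply to fees that depend on
trade size or on data from the current block, such as a priority fee, a random timestamp, or a fresh
oracle price. For a horizon of fixed length we prove only the weak comparison in
Theorem~\ref{th:main}(ii). Finally, the theorem of \citet{amamm} is stated for abstract loss
functions. Ours derives the losses from a martingale price, and so says nothing about loss functions
that do not arise in this way.

\paraheader{Future work.}
It would be useful to know whether a range-by-range comparison survives nonseparable demand, and how
much of the gap remains when there are few bidders.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:lvr}]
Take $\mu=\mu_i$. Since $|\log(P_n/q_n)|\leq\fm$, comparing order by order gives
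$W(P_n,q_n)\leq e^{\fm}V(P_n)$. Also $\E V(P_n)\leq V(P_0)$ by concavity. Hence
\[
  W(P_n,q_{n-1})-W(P_{n-1},q_{n-1})=\mu((q_{n-1},\infty))\,(P_n-P_{n-1})
\]
is integrable and has conditional mean zero. By telescoping, the expected loss in blocks
$0,\dots,N\wedge j$ is
\[
  V(P_0)-\E[W(P_N,q_N);N\leq j]-\E[W(P_j,q_j);N>j].
\]
The last expectation is at most $e^{\fm}\int\E[\min(P_j,p);N>j]\,\mu(dp)$. The integrand is at most
$\min(P_0,p)$, and it tends to zero because $P_j\to0$ on $\{N=\infty\}$. So the expected total loss
is $V(P_0)-\E[W(P_N,q_N);N<\infty]$. Finally, $W(P_N,q_N)\geq V(P_N)$, with equality if $q_N=P_N$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:df}]
Fix a fee rule. The path \eqref{eq:df} does not depend on $L$. In each block, the arbitrage profit
on a type equals its trading loss less a nonnegative fee. By Lemma~\ref{lem:lvr},
\begin{equation}\label{eq:linear}
  S(L;q,f)=\E\sum_{n=1}^N\Phi_n(f_n,L)-\sum_i(a_i+c_i)L_i,\qquad 0\leq a_i\leq\LVR_i,
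\end{equation}
where $a_i$ depends on the rule but not on $L$. Assumption~\ref{as:demand}(2) now gives a viable
profile.

Let $m=1$. By Assumption~\ref{as:demand} and dominated convergence, $S(L;q,f)/L$ is continuous in
$L$ and negative for large $L$. Under any policy with $S(L;q,f)\geq0$, revenue is positive with
positive probability, because $c>0$. Assumption~\ref{as:demand}(1) therefore gives
\begin{equation}\label{eq:cross}
  S(L;q,f)\geq0\quad\Longrightarrow\quad S(L';q,f)>0\ \text{ for all }0<L'<L .
\end{equation}
The claim follows from the intermediate value theorem.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:collar}]
The function $D(p)\triangleq\Call_n(pe^{f^+})-\Put_n(pe^{-f^-})$ is continuous and nonincreasing.
Write $P=P_{n-1}$. The martingale property gives $\Call_n(P)=\Put_n(P)$, so
\[
  D(Pe^{-f^+})=\Put_n(P)-\Put_n(Pe^{-f^+-f^-})\geq0,\qquad
  D(Pe^{f^-})=\Call_n(Pe^{f^++f^-})-\Call_n(P)\leq0 .
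\]
Thus $D$ has a smallest zero $q_n^\circ(f)$ in the stated interval. Each order contributes its call
or its put to \eqref{eq:arb}, which proves the inequality. The call is the smaller of the two for
$p>q_n^\circ(f)$, and the put is the smaller for $p\leq q_n^\circ(f)$. This proves equality.
\end{proof}

Lemma~\ref{lem:collar} shows that
\begin{equation}\label{eq:Sstar}
  S^*(L)=\E\sum_{n=1}^N\max_{f\in F}\bigl\{\Phi_n(f,L)-\AEX_n(f,L)\bigr\}-c\cdot L .
\end{equation}
Indeed, the right side bounds the surplus of every policy. The expression in braces is
$\mathcal F_{n-1}$-measurable and continuous on the compact set $F$, so it has a measurable
maximizer. That fee and its collar price form a policy that attains the bound.

Let $\Sdf(L)$ be the supremum of the surplus over df-AMMs. The next lemma is the main step toward
the strict comparison.

\begin{lemma}[Uniform surplus gap]\label{lem:strict}
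Under Assumptions~\ref{as:demand} and~\ref{as:nondeg}, $\Sdf(L)<S^*(L)$ for every $L\in\mathcal L$.
\end{lemma}

\begin{proof}
Fix $L$ and omit it from the notation. For a fee rule, define the regret in block $n$ by
\[
  g_n\triangleq\max_{f\in F}\{\Phi_n(f)-\AEX_n(f)\}-\Phi_n(f_n)+\ARB_n(q_{n-1},f_n)\geq0 .
\]
By \eqref{eq:Sstar}, it suffices to bound $\E\sum_{n=1}^Ng_n$ below by a positive constant. None of
the constants below depends on the rule.

\emph{Step 1: constants.} Choose $p_0$ such that $\mu([p_0,p_0e^\delta])>0$ for all $\delta>0$. For
instance, take $a>0$ with $\mu([a,\infty))>0$ and let $p_0=\inf\{p\geq a:\mu([a,p])>0\}$. Put
$K=[p_0e^{-1-\fm},p_0e^{1+\fm}]$. Suppose $n\leq N$ and $P_{n-1}\in K$. By
Assumption~\ref{as:nondeg}(1), the conditional probabilities of $P_n>\max K$ and of $P_n<\min K$ are
bounded below. Hence there are constants $0<\lambda_1\leq\lambda_2$ such that, for strikes in $K$,
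the slopes of $-\Call_n$ and $\Put_n$ with respect to the log strike lie in $[\lambda_1,\lambda_2]$.
Take $\bar H>0$ from Assumption~\ref{as:nondeg}(2), and set
\[
  \gamma_1=\frac{\lambda_1\fm}4\,\mu([p_0,ep_0]),\qquad
  \eta=\min\Bigl\{\frac{\fm}2,\frac{\gamma_1}{\bar H}\Bigr\},
\]
\[
  \delta=\min\Bigl\{1,\frac{\lambda_1\eta}{12\lambda_2}\Bigr\},\qquad
  \gamma_2=\frac{\lambda_1\eta}2\,\mu([p_0,p_0e^\delta]).
\]

\emph{Step 2: an ask close to the market is costly.} We claim that
$g_n\geq\min(\gamma_1,\gamma_2)$ whenever
\begin{equation}\label{eq:exposed}
  n\leq N,\qquad p_0e^{-\delta}\leq q_{n-1}<p_0,\qquad q_{n-1}e^{f_n^+}\leq P_{n-1}e^\delta .
\end{equation}
In this case $P_{n-1}\in K$, and all orders in $[p_0,ep_0]$ hold the risky asset.

Suppose first that $f_n^++f_n^-<\eta$. Keep $q_{n-1}$ and replace the fee by $(\fm,\fm)$. Revenue
falls by at most $\eta\bar H\leq\gamma_1$. No option in \eqref{eq:arb} gains value, and the calls of
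the orders in $[p_0,ep_0]$ lose at least $2\gamma_1$ in total. Hence $g_n\geq\gamma_1$.

Suppose instead that $f_n^++f_n^-\geq\eta$. For $p\in[p_0,p_0e^\delta]$, \eqref{eq:exposed} gives
$pe^{f_n^+}\leq P_{n-1}e^{3\delta}$ and $pe^{-f_n^-}\leq P_{n-1}e^{3\delta-\eta}$. Since the call
and the put agree at the strike $P_{n-1}$,
\[
  \Call_n(pe^{f_n^+})-\Put_n(pe^{-f_n^-})\geq-3\delta\lambda_2+\lambda_1(\eta-3\delta)
  \geq\lambda_1\eta/2 .
\]
Hence $g_n\geq\ARB_n(q_{n-1},f_n)-\AEX_n(f_n)\geq\gamma_2$.

\emph{Step 3: the cap forces such a block.} Fix an integer $M\geq\fm/\delta$ and disjoint closed
intervals $I_1<\dots<I_M$ of positive length inside $(p_0e^{-\delta},p_0)$. Define
\begin{align*}
  E_0&=\{p_0e^{-2-\fm}\leq P_1\leq p_0e^{-1-\fm},\ N>1\},\\
  E_j&=E_{j-1}\cap\{P_{j+1}e^{-f_{j+1}^+}\in I_j,\ N>j+1\},\qquad 1\leq j\leq M.
\end{align*}
On $E_0$ we have $q_1\leq p_0/e<\min I_1$. By \eqref{eq:df} and induction,
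$q_{j+1}=P_{j+1}e^{-f_{j+1}^+}\in I_j$ on $E_j$ for $j\geq1$.

Each of these events asks the next log return to fall in an interval that is known one block ahead.
The intervals lie in a fixed bounded set, and their lengths are bounded below. So each contains one
of finitely many fixed open intervals. By Assumption~\ref{as:nondeg}(1), $\PR(E_M)\geq\pi$ for a
constant $\pi>0$.

On $E_M$, for $3\leq n\leq M+2$, we have $n\leq N$ and
\[
  \log\bigl(q_{n-1}e^{f_n^+}/P_{n-1}\bigr)=f_n^+-f_{n-1}^+ .
\]
These $M$ numbers sum to at most $\fm$, so one of them is at most $\delta$. That block satisfies
\eqref{eq:exposed}. Therefore $\E\sum_{n=1}^Ng_n\geq\pi\min(\gamma_1,\gamma_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Since $\min\{\Call_n(p),\Put_n(p)\}=\min(P_{n-1},p)-\E_{n-1}\min(P_n,p)$, we have
\[
  0\leq\AEX_n(f,L)\leq V(P_{n-1})-\E_{n-1}V(P_n).
\]
The right side is linear in $L$, and its expected sum is at most $V(P_0)$. By \eqref{eq:Sstar},
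Assumption~\ref{as:demand}, and dominated convergence, $S^*$ is continuous on $\mathcal L$.

Let $\mathcal B=\{L\in\mathcal L:S^*(L)\geq0\}$, which is nonempty by Lemma~\ref{lem:df}. For
$|L|=1$ and $t\geq1$,
\[
  \frac{S^*(tL)}t\leq\E\sum_{n=1}^N\ \max_{f\in F,\,|L'|=1}\frac{\Phi_n(f,tL')}t
  -\min_i\frac{c_i}{w_i}.
\]
The expectation tends to zero as $t\to\infty$, by Dini's theorem and dominated convergence. So
$\mathcal B$ is bounded. It is also closed in $\mathcal L$, so $|L|$ attains its maximum on
$\mathcal B$. At any maximizer $S^*=0$, since otherwise a slightly larger multiple would lie in
$\mathcal B$.

When $R_i=w_iL_i$ for all $i$, the manager's profit is $S^*(L)$. Hence the equilibrium profiles are
exactly the maximizers of $|L|$ on $\mathcal B$. This proves existence, the uniqueness of $|L^*|$,
and part (ii). The policy \eqref{eq:policy} is optimal by \eqref{eq:Sstar}. If $m=1$, applying
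\eqref{eq:cross} to an optimal policy shows that $S^*$ has only one zero. This completes part (i).

For part (iii), \eqref{eq:linear} gives
\[
  |\Sdf(L)-\Sdf(L')|\leq\E\sum_{n=1}^N\max_{f\in F}|\Phi_n(f,L)-\Phi_n(f,L')|
  +\sum_iw_i|L_i-L_i'| ,
\]
so $\Sdf$ is continuous on $\mathcal L$. If (iii) failed, then by (ii) there would be viable
profiles whose aggregate liquidity tends to $|L^*|$. A subsequence converges to some $L$ with
$|L|=|L^*|$ and $\Sdf(L)\geq0$. Lemma~\ref{lem:strict} gives $S^*(L)>0$. Then $L$ maximizes $|L|$ on
$\mathcal B$, which forces $S^*(L)=0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:range}]
The path \eqref{eq:df} does not depend on the curve. So the LPs of type $i$ earn exactly what they
would earn in a one-type df-AMM with the same fee process. In equilibrium, $L_i$ is therefore zero
or viable for that pool. Apply Theorem~\ref{th:main}(iii) to each type and take the smallest of the
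$m$ constants.
\end{proof}

\section{The Best Dynamic Fee}\label{app:gap}

This appendix proves Theorem~\ref{th:gap}. Expectations are under $\Q$, and $X$ denotes a generic
return. Constants $C$ do not depend on $s$ or on the fee rule. A quantity is \emph{negligible} if it
is $o(s^j)$ for every $j$ as $s\to0$. Note that $\tot1=O(s^{-2})$.

In a df-AMM, $z_0=0$ and $z_n$ is the point of $[-f_n^-,f_n^+]$ nearest to $y_n$. Let
$d_n^\pm\triangleq f_n^\pm\mp z_{n-1}$ be the distance to each quote. Given $\mathcal F_{n-1}$, the
overshoot $\xi_n^\pm$ is distributed as $(X-d_n^\pm)^+$. Define the weighted arbitrage volume and
the fee distortion by
\[
  T_n^\pm\triangleq e^{\pm f_n^\pm/2}\xi_n^\pm,\qquad T_n\triangleq T_n^++T_n^-,\qquad
  G\triangleq s^2\sum_\pm\tot{(f^\pm-f_0)^2}.
\]

\paraheader{Loss per unit of volume.}
Let $\xi=(X-d)^+$. Then $2\E\kappa(\xi)=\int_0^\infty\sinh(t/2)\,\Q(X>d+t)\,dt$. We also have
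$x\leq2\sinh(x/2)\leq x+2\kappa(x)$ for $x\geq0$. So if the hazard rate of $X$ is at most $1/a$ on
$[d,\infty)$, then
\begin{equation}\label{eq:hazlow}
  \E\kappa(\xi)\geq\frac a2\,\E\sinh(\xi/2)\geq\frac a4\,\E\xi .
\end{equation}
If the hazard rate is at least $1/a$ there, with $a<2$, then
$\E\kappa(\xi)\leq\frac a2\E\sinh(\xi/2)$, and hence
\begin{equation}\label{eq:hazup}
  \E\kappa(\xi)\leq\frac a{4-2a}\,\E\xi .
\end{equation}
The Laplace hazard rate is at most $1/b$ everywhere and equals $1/b$ on $[0,\infty)$. The Gaussian
hazard rate is at least $k/s$ on $[ks,\infty)$.

\paraheader{Total volume.}
For continuous $v$ with $v(z)=O(e^{|z|/2})$, shifting the index of summation gives
\begin{equation}\label{eq:tele}
  \tot{v(y_n)-v(z_n)}=v(0)+\sum_{n\geq0}\beta^n\,\E\bigl[\beta v(z_n+X_{n+1})-v(z_n)\bigr].
\end{equation}
All sums converge absolutely because $|z_n|\leq\fm$. Since $\E e^{\pm X/2}=1/\beta$, the last sum
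vanishes when $v$ is a linear combination of $\cosh(z/2)$ and $\sinh(z/2)$. We apply this to
\[
  u(z)\triangleq2\coth(f_0/2)\cosh(z/2)+2\tanh(f_0/2)\sinh(z/2),\qquad
  u_0\triangleq u(0)=2\coth(f_0/2).
\]
The function $u$ is a positive combination of $e^{z/2}$ and $e^{-z/2}$. Hence it is convex, and
$\omega^\pm(f)\triangleq\pm e^{\mp f/2}u'(\pm f)$ are both increasing in $f$. The coefficients of
$u$ are chosen so that $\omega^\pm(f_0)=1$. We have
\[
  u(\pm(f+\xi))-u(\pm f)=u(\pm f)\,\kappa(\xi)\pm2u'(\pm f)\sinh(\xi/2).
\]
Together with convexity, this shows that $u(y_n)-u(z_n)-\sum_\pm\omega^\pm(f_n^\pm)T_n^\pm$ lies in
$[0,CA_n]$. By \eqref{eq:tele},
\begin{equation}\label{eq:volume}
  u_0-C\tot A\leq\sum_\pm\tot{\omega^\pm(f^\pm)\,T^\pm}\leq u_0 .
\end{equation}
In particular, $\tot T\leq u_0$ for every rule whose fees are at least $f_0$.

\paraheader{Occupation times.}
Let $\chi(x)\triangleq\E(X-|x|)^+$. Then $\int_\R\chi=\E X^2/2\leq s^2/2$. For $t\geq0$, define
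\[
  \ell(t)\triangleq\tot{\chi(z_{n-1}-t)+\chi(z_{n-1}+t)} .
\]
Take $v(z)=(|z|-t)^+$. By the symmetry of $X$, $\E v(z+X)-v(z)=\chi(z-t)+\chi(z+t)$. So
\eqref{eq:tele} becomes a discrete Tanaka formula,
\[
  \ell(t)=\tot{v(y_n)-v(z_n)}+(1-\beta)\sum_{n\geq0}\beta^n\E v(z_n).
\]
The last term lies in $[0,\fm]$, and therefore
\begin{equation}\label{eq:local}
  \sum_\pm\tot{\xi^\pm\,\I{f^\pm\geq t}}\leq\ell(t)\leq\tot{\xi^++\xi^-}+\fm .
\end{equation}
In the Gaussian case, $\int_{-s}^s\chi$ is a positive constant times $s^2$. For
$s\leq\eta\leq f_0/2$, integrating the upper bound over $|t-f_0|\leq2\eta$ then gives
\begin{equation}\label{eq:occ}
  s^2\,\bigl\langle\I{f_0-\eta\leq|z_{n-1}|\leq f_0+\eta}\bigr\rangle\leq C\eta\,(1+\tot T).
\end{equation}

\paraheader{Gaussian tails.}
Let $Z$ be standard normal with density $\varphi$, and let $\psi(k)\triangleq\E(Z-k)^+$. We use the
standard estimates $\psi(k)\leq e^{-k^2/2}$ for $k\geq0$, and $\psi(k)\sim\varphi(k)/k^2$ and
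$\E[((Z-k)^+)^2]\sim2\varphi(k)/k^3$ as $k\to\infty$. The function $\psi$ is log-concave, being an
iterated tail integral of $\varphi$. Hence
\begin{equation}\label{eq:mills}
  \frac{\E[((Z-k)^+)^2]}{\psi(k)}=2\int_0^\infty\frac{\psi(k+t)}{\psi(k)}\,dt
  \quad\text{is nonincreasing on $\R$ and asymptotic to }\frac2k .
\end{equation}
Put $k_0\triangleq\sqrt{\frac43\log(1/s)}$. Then $\rho\sim s/k_0$ for constant block times, and
$\rho\sim b$ for Poisson blocks.

\begin{lemma}[Lower bound]\label{lem:lower}
Any family of fee rules with $\tot A+G=O(s)$ as $s\to0$ satisfies $\tot A\geq(1-o(1))\,\rho u_0/4$.
\end{lemma}

\begin{proof}
\emph{Step 1: the volume is at least $u_0-o(1)$.} Fix $\epsilon>0$ and integrate the lower bound in
\eqref{eq:local} over $t\in[f_0+2\epsilon,f_0+3\epsilon]$. Blocks with $|z_{n-1}|<f_0+\epsilon$
contribute a negligible amount to $\int\ell$, because $\int_{|x|\geq\epsilon}\chi$ is negligible. If
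$|z_{n-1}|\geq f_0+\epsilon$, then $n\geq2$ and one of the fees in block $n-1$ was at least
$f_0+\epsilon$. Hence
\[
  \epsilon\sum_\pm\tot{\xi^\pm\,\I{f^\pm\geq f_0+3\epsilon}}
  \leq\frac{s^2}2\tot{\I{|z_{n-1}|\geq f_0+\epsilon}}+o(1)
  \leq\frac G{2\epsilon^2}+o(1)\to0 .
\]
Now \eqref{eq:volume} gives $u_0-o(1)\leq\max_\pm\omega^\pm(f_0+3\epsilon)\,\tot T$. Letting
$\epsilon\to0$, we obtain $\liminf\tot T\geq u_0$.

\emph{Step 2: Poisson blocks.} By \eqref{eq:hazlow} with $a=b$, we have $\tot A\geq b\tot T/4$.
Step~1 completes this case.

\emph{Step 3: constant block times.} Fix $\epsilon>0$ and let $k=(1+\epsilon)k_0$. Call the quote
$(n,\pm)$ \emph{near} if $d_n^\pm\leq ks$, and \emph{far} otherwise. This is known at block $n-1$.
For a near quote, $\kappa(x)\geq x^2/8$ and \eqref{eq:mills} give, uniformly,
\begin{equation}\label{eq:near}
  \E_{n-1}\kappa(\xi_n^\pm)\geq(1-o(1))\,\frac s{4k}\,\E_{n-1}\xi_n^\pm .
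\end{equation}

We show that far quotes carry almost none of the volume. Those with $d_n^\pm>s^{1/3}$ carry a
negligible amount. Every other far quote satisfies
\[
  |f_n^\pm-f_0|>s^{1/3}\qquad\text{or}\qquad\bigl||z_{n-1}|-f_0\bigr|\leq2s^{1/3}.
\]
The discounted expected number of quotes of the first kind is at most $Gs^{-8/3}=O(s^{-5/3})$. By
\eqref{eq:occ}, the number of the second kind is $O(s^{-5/3})(1+\tot T)$. Each far quote has
\[
  \E_{n-1}\xi_n^\pm\leq s\psi(k)\leq s^{1+\frac23(1+\epsilon)^2}\leq s^{5/3+\epsilon}.
\]
So far quotes contribute $O(s^\epsilon)(1+\tot T)$ to $\tot T$. By Step~1, near quotes contribute at
least $u_0-o(1)$. Then \eqref{eq:near} gives $\tot A\geq(1-o(1))\,su_0/(4k)$. Let $\epsilon\to0$.
\end{proof}

\begin{lemma}[Upper bound]\label{lem:upper}
For each $\epsilon\in(0,1)$, there is a family of symmetric fee rules with $G=o(\rho)$ and
$\tot A\leq(1+o(1))\,\rho u_0/(4(1-\epsilon))$.
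\end{lemma}

\begin{proof}
For Poisson blocks, use the fixed fee $f_0$. Then $G=0$ and $d_n^\pm\geq0$. By \eqref{eq:hazup} and
\eqref{eq:volume}, $\tot A\leq bu_0/(4-2b)$.

For constant block times, use \eqref{eq:rule} with $k=(1-\epsilon)k_0$. Its fees are at least $f_0$,
so $\tot T\leq u_0$. Put $\eta=s^{(1+\epsilon)/3}$, which exceeds $ks$ for small $s$. Call block $n$
\emph{regular} if $|z_{n-1}|\leq f_0+\eta$.

\emph{Step 1: irregular blocks are negligible.} Let $\zeta_n=(|z_n|-f_0)^+$. Let $X_n'=X_n$ if
$z_{n-1}\geq0$, and $X_n'=-X_n$ otherwise. The variables $Y_n=\min(X_n',ks)$ are independent and
identically distributed. If $|X_n|\leq f_0$, then $|y_n|\leq\max\{f_0,|z_{n-1}|+X_n'\}$. Together
with \eqref{eq:rule}, this gives $|z_n|\leq\max\{f_0,|z_{n-1}|+Y_n\}$, and so
\[
  \zeta_n\leq(\zeta_{n-1}+Y_n)^+ .
\]
The solution of this recursion with equality, started at zero, has the law of
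$\max_{0\leq j\leq n}(Y_1+\dots+Y_j)$. We bound it by the argument of \citet{kingman}. For
$\theta=\psi(k)/s$,
\[
  \E e^{\theta Y_1}=\E e^{\theta X}-\E(e^{\theta X}-e^{\theta ks})^+
  \leq e^{\psi(k)^2/2}-\psi(k)^2\leq1 .
\]
So $e^{\theta(Y_1+\dots+Y_j)}$ is a supermartingale, and the maximal inequality gives
\[
  \Q(\zeta_n>\eta)\leq e^{-\theta\eta}+n\,\Q(|X|>f_0).
\]
Here $\theta\eta=s^{-\epsilon+2\epsilon^2/3+o(1)}$ grows as a power of $1/s$, and
$\sum_nn\beta^n=O(s^{-4})$. The discounted expected number of irregular blocks is therefore
negligible. So is their contribution to $\tot A$ and to $G$, since $\E_{n-1}A_n$ and the fees are
bounded.

\emph{Step 2: regular blocks.} For small $s$ the cap does not bind in a regular block, so
$d_n^\pm\geq ks$. By \eqref{eq:hazup} with $a=s/k$, these blocks contribute at most
$(1+o(1))\,su_0/(4k)$ to $\tot A$. Their fee differs from $f_0$ by at most $2\eta$, and it differs
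only if $|z_{n-1}|\geq f_0-\eta$. By \eqref{eq:occ}, $G=O(\eta^3)=O(s^{1+\epsilon})=o(\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
The manager can use the policy $q_n=P_n$, $f_n^\pm=f_0$. Its value of $\tot A$ is
\[
  A_{\mathsf{am}}\triangleq\frac{\beta}{1-\beta}\,2\cosh(f_0/2)\,\E\kappa((X-f_0)^+).
\]
This is negligible in both cases. For Poisson blocks,
$\E\kappa((X-f_0)^+)=\frac12e^{-f_0/b}(1-\beta)/\beta$, so
$A_{\mathsf{am}}=\cosh(f_0/2)\,e^{-f_0/b}$. By \eqref{eq:viable} and Theorem~\ref{th:main}(i)--(ii),
\begin{equation}\label{eq:am}
  1\leq(\bar L/L^*)^{1-\alpha}\leq1+\Lambda A_{\mathsf{am}}/r .
\end{equation}

For part (i), take any fee rule and apply \eqref{eq:tele} to $v(z)=\cosh(z/2)$. Using
\eqref{eq:hazlow} with $a=b$,
\begin{align*}
  1&=\sum_\pm\bigl\langle\cosh(f^\pm/2)\,\kappa(\xi^\pm)+\sinh(f^\pm/2)\sinh(\xi^\pm/2)\bigr\rangle\\
   &\leq\Bigl(\cosh(\fm/2)+\frac2b\sinh(\fm/2)\Bigr)e^{\fm/2}\,\tot A=\Gamma\tot A .
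\end{align*}
By \eqref{eq:viable}, $(\bar L/\Ldf)^{1-\alpha}\geq1+\Lambda/(r\Gamma)$. Combining this with
\eqref{eq:am} proves part (i).

For part (ii), the assumptions on $h$ imply that $h(f_0)-h(f)$ lies between two positive multiples
of $(f-f_0)^2$ on $[0,\fm]$. So, uniformly for $L\in[\bar L/2,\bar L]$ and small $s$, the term added
to $\tot A$ in \eqref{eq:viable} lies between two positive multiples of $G$. Applying
Lemma~\ref{lem:upper} and letting $\epsilon\to0$ gives
\[
  (\bar L/\Ldf)^{1-\alpha}\leq1+(1+o(1))\,\frac{\Lambda\rho u_0}{4r}.
\]
Conversely, choose a viable $L\geq\Ldf-s^2$. Then $L\leq\bar L$ and $L=\bar L-O(s)$. By
\eqref{eq:viable}, a rule that makes it viable has $\tot A+G=O(s)$. Lemma~\ref{lem:lower} and
\eqref{eq:viable} now give
\[
  (\bar L/L)^{1-\alpha}\geq1+(1-o(1))\,\frac{\Lambda\rho u_0}{4r}.
\]
Since $s^2=o(\rho)$, the two bounds show that
$\bar L/\Ldf-1\sim\Lambda\rho u_0/(4r(1-\alpha))$. By \eqref{eq:am}, $\bar L/L^*-1$ is negligible.
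Substituting $\Lambda\to\sigma^2/8$ and $u_0=2\coth(f_0/2)$ completes the proof.
\end{proof}

\end{document}
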